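\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\Var}{\mathop{\mathbf{Var}}}
\newcommand{\A}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\err}{\mathtt{err}}
\newcommand{\est}{\mathtt{est}}
\newcommand{\upd}{\mathtt{update}}
\newcommand{\weight}{\mathtt{weight}}
\newcommand{\TV}{\mathtt{TV}}
\newcommand{\KL}{\mathtt{KL}}
\newcommand{\ind}[1]{\mathbf 1\left(#1\right)}
\newcommand{\eps}{\epsilon}

\title{Does Validation Require Stability?\\ Estimating the Error of Any Learner from Its Training Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that was trained on all of the available data leaves no test set on which to measure its error. Known guarantees for estimating this error assume that the learning algorithm either has limited capacity or is stable, and recent impossibility results suggest that some such assumption is unavoidable. For an arbitrary algorithm and a distribution supported on $N$ examples, it was known that about $\sqrt N$ samples are necessary and that about $N$ suffice. The latter is enough to learn the entire distribution.

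We close this gap. For examples described by $d\geq 2\lceil\log_2 N\rceil$ bits, the number of samples needed to estimate the error of every algorithm to a small constant accuracy is $\Theta(\min\{d\sqrt N,N\})$. On long-tailed distributions that put constant weight on frequencies above the inverse of the sample size, it is $\Theta(d^2)$, with no bound on the support. The estimator is explicit and uses the algorithm as a black box. Like Feldman's analysis of memorization, it writes the error in terms of the unknown frequencies of the examples. It then learns these frequencies from retrained models, where Feldman's analysis takes them from a prior. Both upper bounds follow from one inequality, which we show is optimal up to a constant factor.
\end{abstract}

\section{Introduction}
A learning algorithm $\A$ is run on a dataset $S$ of $n$ samples from an unknown distribution $P$ and outputs a model $h$. Can the error of this particular model be determined without any further data? Setting aside a test set does not answer the question, since it measures the error of a different model.

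There are two classical answers. If $\A$ has small capacity, then the training error is a good estimate. If $\A$ is stable, then so is the leave-one-out error \cite{RW78,DW79,KR99,BE02}. Modern algorithms fit even random labels, which makes their training error uninformative, and they are rarely known to be stable.

Gastpar, Nachum, Shafer and Weinberger \cite{GNSW24a,GNSW24b} asked which algorithms have an error that can be estimated by any method at all. They showed that stability is sufficient and that certain unstable algorithms defeat every estimator, even one designed for the algorithm. Their hard instances have $N\gtrsim n^2$ equally likely examples, so that a dataset typically contains no example twice. At the other extreme, when $N\ll n$, the empirical distribution is close to $P$ and every algorithm is trivially estimable. To our knowledge, it was open whether arbitrary algorithms are estimable anywhere between these extremes. This is an important range: it contains the long-tailed problems on which, as Feldman \cite{Fel20} showed, an accurate learner has to memorize its training labels.

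\subsection{Our contribution}
We show that no assumption on the algorithm is needed once $n$ exceeds $\sqrt N$ by a factor of about the description length of one example, and that this factor is necessary.

Two ideas in our analysis also appear in \cite{Fel20}. The first is that the error of a known model is a linear function of the unknown frequencies,
\begin{equation}\label{eq:linear}
\err_P(h)=\sum_{(x,y)} P(x,y)\cdot\ind{h(x)\neq y}.
\end{equation}
Therefore an algorithm of any complexity can be evaluated by inferring the frequencies from the dataset. Feldman does this by taking their posterior means under a prior. The second idea is that what can be inferred depends on multiplicities. An example seen once, a \emph{singleton}, may have frequency about $1/n$ or may be an outlier of negligible frequency, and the dataset does not reveal which. Consequently, the weight of the frequencies of order $1/n$ is the decisive parameter.

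We have no prior, and far too few samples to estimate all the frequencies. However, we only need frequencies that make \eqref{eq:linear} correct for the models that $\A$ produces. Such frequencies can be learned by online regression, provided that each model comes with a single fresh test example. Repeated examples let us manufacture this situation. An example seen twice is unlikely to be an outlier, and one more copy of it is statistically invisible. We can therefore take one example out of the dataset and fill its place with a copy. No algorithm, however unstable, can tell the result from a genuine dataset.

Repeating this step gives a chain of datasets that starts at $S$. We train a model on each of them and run the regression backwards along the chain, so that the real model $h$ is the last one to be predicted. Online regression is accurate in most rounds. The length of the chain is random, so the last round is no different from a typical one.

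\subsubsection{Overview}
Our main result (Thm.~\ref{thm:main}) involves two parameters of a class $\cP$ of distributions. The \emph{radius} $\Lambda$ bounds the KL divergence of its members from a reference distribution. For $d$-bit examples $\Lambda=O(d)$. The \emph{splitting error} $\eta$ is the total variation error with which a dataset can be turned into a dataset together with one extra example. We give an estimate $\est$ such that, for every algorithm and every $P\in\cP$,
\begin{equation}\label{eq:intro}
\E\left[(\est-\err_P(h))^2\right]\leq\sqrt{\eta\,(2\Lambda+3)}.
\end{equation}

\paragraph{Bounded support and long tails:}
If $P$ is supported on $N$ examples then $\eta\leq\sqrt N/n$. Thus $n\gg d\sqrt N$ samples suffice, even though the dataset may then cover a vanishing fraction of the support. If the examples of frequency at least $1/n$ have total weight $\theta$ then $\eta\leq 12/(\theta\sqrt n)$, however long the rest of the tail is. Thus $n\gg d^2/\theta^2$ samples suffice (Cor.~\ref{cor:tails}).

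\paragraph{Continuous data and random sample sizes:}
The same bounds hold for mixtures of known subpopulations over an arbitrary domain. They also hold without any repeated examples when the size of the dataset is random. For a Poisson number of samples with mean $n$, the condition $n\gg d^2$ suffices for all distributions (Sec.~\ref{sec:mixtures}).

\paragraph{Optimality:}
In Sec.~\ref{sec:lower} we prove that the thresholds $\min\{d\sqrt N,N\}$ and $d^2$ are tight up to constant factors, and that \eqref{eq:intro} cannot be improved by more than a constant factor as a function of $\eta$ and $\Lambda$. These lower bounds apply to estimators that know the algorithm completely and have unlimited time.

\subsection{Known empirical evidence}
Jiang et al.~\cite{JNMKB20} compared many generalization measures on trained networks and found that a number of those suggested by theory track the generalization gap poorly. This finding motivated \cite{GNSW24a}. Bates, Hastie and Tibshirani \cite{BHT24} showed, by analysis and simulation in linear models, that cross-validation tracks the average error of the algorithm and not the error of the fitted model. Evidence that natural data is long-tailed is surveyed in \cite{Fel20}. Our results are theoretical and we report no experiments.

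\subsection{Related work}
The closest works are \cite{GNSW24a,GNSW24b}. Besides the results described above, they show that in overparameterized settings no function of $S$ and $h$ alone is accurate for all algorithms. Some access to $\A$ is therefore necessary. They also characterize estimability by the conditional variance of the error given the dataset. Our results show that this variance is small for all algorithms at once (Cor.~\ref{cor:bayes}). Our first lower bound builds on their example of linear functions over a finite field. Elder \cite{Eld16} used codes for a similar purpose in adaptive data analysis.

Nachum, Urbanke and Weinberger \cite{NUW25,NUW26} prove lower bounds for $k$-fold cross-validation. The first of these works shows that a form of loss stability is necessary for that method when the loss has low variance. Luo and Barber \cite{LB24} give limits on black-box inference about the \emph{average} error of an algorithm, which is a different target from ours.

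Turning $n$ samples into $n+1$ is the \emph{sample amplification} problem of Axelrod et al.~\cite{AGSV20,AGHSV24}. Lemma~\ref{lem:insert} and the bound $\sqrt N/n$ are due to them, and we include the short proofs. Our update is the exponentiated gradient step \cite{KW97} with a projection as in \cite{HW01}. Maintaining a synthetic distribution to answer linear queries is familiar from private multiplicative weights \cite{HR10}. Testing each model on the next example is progressive validation \cite{BKL99}. The use of an entropy budget with a random stopping point also underlies correlation rounding \cite{Mon08,RT12}. What is new here is the reduction from estimating the error of an arbitrary algorithm to amplification, together with the matching lower bounds.

\section{Estimating the Error in Unstructured Classification}
In this section we define the estimator and bound its error in terms of the radius and the splitting error. We then bound the splitting error in terms of the frequencies of the examples and compare the result with the standard methods.

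\subsection{Preliminaries}
Examples belong to $Z=X\times Y$. The loss of a predictor $h$ on $z=(x,y)$ is $\ell_h(z):=\ind{h(x)\neq y}$. The upper bounds use only that $\ell_h$ takes values in $[0,1]$. For a distribution $P$ we let $\err_P(h):=\E_{z\sim P}[\ell_h(z)]$, and for a tuple of examples $V$ we let $\err_V(h)$ be the average loss on $V$. We write $\TV$ and $\KL$ for total variation distance and KL divergence, and $\chi^2(Q\|P):=\Var_{P}[dQ/dP]$.

We use the Efron--Stein inequality in the following form. If $F$ is a function of independent variables and $F_i$ does not depend on the $i$-th one, then $\Var[F]\leq\sum_i\E[(F-F_i)^2]$.

\subsection{Problem setup}
The data distribution $P$ belongs to a known class $\cP$, and $\cS_P$ denotes the distribution of the dataset. Unless stated otherwise, $\cS_P=P^n$. We also allow the number of i.i.d.~examples to be drawn first from a fixed distribution.

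A learning algorithm $\A$ is any, possibly randomized, map from datasets to predictors. An \emph{estimator} receives $S\sim\cS_P$ and $h\sim\A(S)$ and outputs a number $\est$. It gets no other samples from $P$. It is \emph{black-box} if it uses $\A$ only by running it on datasets of its choice and evaluating the resulting predictors.

\begin{defn}
A class $\cP$ has \emph{radius} $\Lambda$ if there is a distribution $\nu$ over $Z$ such that $\KL(P\|\nu)\leq\Lambda$ for all $P\in\cP$.
\end{defn}
If $Z$ is finite, then the uniform $\nu$ gives $\Lambda=\ln|Z|$.

\begin{defn}
An \emph{$\eta$-splitter} for $\cP$ is a randomized map from a dataset $S$ to a pair $(S',z)$, consisting of a dataset and an example, with the following property. For every $P\in\cP$ and $S\sim\cS_P$, the distribution of $(S',z)$ is within total variation distance $\eta$ of $\cS_P\times P$.
\end{defn}
We can apply a splitter $L$ times, each time to the dataset returned by the previous application. This gives a dataset $S'$ and a tuple $V$ of $L$ examples, which we call an \emph{$L$-split} of $S$. By the triangle and data processing inequalities, $(S',V)$ is within distance $L\eta$ of $\cS_P\times P^L$.

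\subsection{Learning the frequencies from retrained models}
\begin{thm}\label{thm:main}
Let $\cP$ have radius $\Lambda$ and an $\eta$-splitter, where $\eta>0$. There is a black-box estimator that runs $\A$ fewer than $1/\eta$ times and, for every algorithm $\A$ and every $P\in\cP$, satisfies
\[
\E_{S\sim\cS_P,\ h\sim\A(S)}\left[(\est-\err_P(h))^2\right]\leq\sqrt{\eta\,(2\Lambda+3)}.
\]
\end{thm}

The estimator maintains a \emph{frequency estimate} $u$, which is a probability density with respect to $\nu$. It predicts the error of a model $h$ to be $\err_u(h):=\int\ell_h u\,d\nu\in[0,1]$. For a real number $g$ we define $\upd(u,h,g):=2w''-1$, where
\[
w:=\frac{1+u}{2},\qquad w':=\frac{w\,e^{g\ell_h}}{\int w\,e^{g\ell_h}\,d\nu},\qquad w'':=\max\left\{\tfrac12,\ c\,w'\right\},
\]
and $c\in(0,1]$ is chosen so that $\int w''d\nu=1$. Such a $c$ exists by continuity, and the result is again a frequency estimate. To measure progress, we fix $P\in\cP$ and set
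\[
p:=\frac{1+dP/d\nu}{2},\qquad \Phi(u):=\int p\,\ln\frac{2p}{1+u}\,d\nu,\qquad B:=\frac\Lambda2+\ln2 .
\]
Note that $4B\leq2\Lambda+3$. In Appendix~\ref{app:update} we prove the following lemma.

\begin{lem}\label{lem:update}
For every frequency estimate $u$, predictor $h$ and real $g$, we have $0\leq\Phi(u)\leq B$ and
\[
\Phi(\upd(u,h,g))\leq\Phi(u)-\frac g2\big(\err_P(h)-\err_u(h)\big)+\frac{g^2}{8}.
\]
\end{lem}

\paragraph{The estimator:}
The parameters are a block size $L$ and a bounded function $\psi\colon[-1,1]\to\mathbb R$. We define randomized maps $U_0,U_1,\ldots$ from datasets to frequency estimates. Let $U_0(S)\equiv1$. To compute $U_{t+1}(S)$:
\begin{enumerate}
\item Compute an $L$-split $(S',V)$ of $S$.
\item Using fresh randomness, compute $u\sim U_t(S')$ and $h'\sim\A(S')$.
\item Return $\upd\big(u,h',\psi(\err_V(h')-\err_u(h'))\big)$.
\end{enumerate}
Let $T:=\lceil1/(L\eta)\rceil$. Given $S$ and $h$, the estimator draws $t$ uniformly from $\{0,\ldots,T-1\}$, computes $u\sim U_t(S)$ and outputs $\est:=\err_u(h)$. It runs $\A$ exactly $t$ times.

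The real model $h$ is never tested. The next lemma shows that if we could test it on fresh data and update once more, we would make almost no progress.

\begin{lem}\label{lem:chain}
Let $S\sim\cS_P$, $h\sim\A(S)$ and $\Delta:=\err_P(h)-\est$. Let $V\sim P^L$ be independent of everything else and let $g:=\psi(\err_V(h)-\est)$. Then
\[
\E\left[\frac{g\Delta}{2}-\frac{g^2}{8}\right]\leq2L\eta B .
\]
\end{lem}
\begin{proof}
Let $G_t$ be the expectation on the left conditioned on the estimator drawing $t$, and let $a_t:=\E_{S\sim\cS_P}[\Phi(U_t(S))]$. For any dataset $s$ and any $L$-tuple $v$, define
\[
F_t(s,v):=\E_{u\sim U_t(s),\ h'\sim\A(s)}\Big[\Phi\Big(\upd\big(u,h',\psi(\err_v(h')-\err_u(h'))\big)\Big)\Big].
\]
By the definition of $U_{t+1}$, we have $a_{t+1}=\E[F_t(S',V)]$, where $(S',V)$ is an $L$-split of $S\sim\cS_P$. By Lemma~\ref{lem:update}, $F_t$ takes values in $[0,B]$. The splitting guarantee therefore gives
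\[
a_{t+1}\leq\E_{(s,v)\sim\cS_P\times P^L}[F_t(s,v)]+L\eta B .
\]
On the right-hand side $s$ is a genuine dataset and $v$ is independent of it. Hence $(u,h',v)$ has exactly the distribution of the triple $(u,h,V)$ in the definition of $G_t$. Lemma~\ref{lem:update} now gives
\[
a_{t+1}\leq a_t-G_t+L\eta B .
\]
Summing over $t<T$ and using $a_0\leq B$ and $a_T\geq0$, we obtain $\frac1T\sum_{t<T}G_t\leq B/T+L\eta B\leq2L\eta B$.
\end{proof}

Observe that the proof compares only the \emph{distributions} of $S$ and $S'$. The models trained on these two datasets may be completely different, which is why no stability is needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=1$ and $\psi(r)=\gamma r$, where $\gamma:=4\sqrt{\eta B}$. Conditioned on $h$ and $\est$, the mean of $g$ is $\gamma\Delta$. Also $|g|\leq\gamma$. Lemma~\ref{lem:chain} gives $\frac\gamma2\E[\Delta^2]-\frac{\gamma^2}{8}\leq2\eta B$. Therefore
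\[
\E[\Delta^2]\leq\frac\gamma4+\frac{4\eta B}{\gamma}=\sqrt{4\eta B}\leq\sqrt{\eta\,(2\Lambda+3)} .\qedhere
\]
\end{proof}

An $\eta$-splitter is also an $\eta'$-splitter for every $\eta'\geq\eta$. So, to reach mean squared error $\eps^2$, one can run the estimator with $\eta'=\eps^4/(2\Lambda+3)$. This takes $O((\Lambda+1)/\eps^4)$ runs of $\A$ and succeeds whenever $\eta\leq\eta'$.

\subsection{Extension to high confidence}
Combining Theorem~\ref{thm:main} with Markov's inequality gives failure probability $\delta$ when $\eta$ is of order $\delta^2$. Updating only after a clear mistake reduces this to a nearly linear dependence, which we will show is necessary.

\begin{thm}\label{thm:conf}
Let $\eps,\delta\in(0,1)$ and $L:=\lceil8\eps^{-2}\ln(128/(\eps\delta))\rceil$. In the setting of Theorem~\ref{thm:main}, assume that $\eta\,(2\Lambda+3)\leq\delta\eps^2/(32L)$. Then there is a black-box estimator such that, for every $\A$ and every $P\in\cP$,
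\[
\pr\left[|\est-\err_P(h)|>\eps\right]\leq\delta .
\]
\end{thm}
\begin{proof}
We use Lemma~\ref{lem:chain} with $\psi(r)=\frac\eps2\,\mathrm{sign}(r)\,\ind{|r|>\eps/2}$. Call $V$ bad if $|\err_V(h)-\err_P(h)|>\eps/4$. By Hoeffding's inequality, this has probability at most $2e^{-L\eps^2/8}\leq\eps\delta/64$.

Suppose that $V$ is not bad. If $|\Delta|>\eps$ then $g\neq0$. Whenever $g\neq0$, we have that $\Delta$ has the sign of $g$ and $|\Delta|\geq\eps/4$, and so $g\Delta/2-g^2/8\geq\eps^2/32$. If $V$ is bad, we still have $g\Delta/2-g^2/8\geq-\eps/4-\eps^2/32$. Thus in all cases
\[
\frac{g\Delta}{2}-\frac{g^2}{8}\geq\frac{\eps^2}{32}\,\ind{|\Delta|>\eps}-\eps\,\ind{V\text{ is bad}} .
\]
Taking expectations, we obtain $\pr[|\Delta|>\eps]\leq\delta/2+64L\eta B/\eps^2\leq\delta$.
\end{proof}

\subsection{From tails to splitters}
We now construct splitters for datasets of a fixed size $n$. Let $a:=\lceil n/2\rceil$. From the first $a$ examples we compute a distribution $Q$. We draw one example from $Q$ and insert it at a uniformly random position among the remaining $n-a$ examples. The first $n$ of the resulting $n+1$ examples form $S'$ and the last one is $z$. The following lemma is proved in Appendix~\ref{app:insert}.

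\begin{lem}[\cite{AGSV20,AGHSV24}]\label{lem:insert}
For $S\sim P^n$, the total variation distance between the distribution of $(S',z)$ and $P^{n+1}$ is at most $\E\big[\min\{1,\sqrt{\chi^2(Q\|P)/(2n)}\}\big]$.
\end{lem}

The distribution $Q$ may ignore nearly all of $P$. It only has to avoid putting too much weight on examples of very small frequency. If the support is bounded, it can copy a random training example. If the tail is unbounded, a singleton may be an outlier whose second occurrence would be conspicuous, and so we copy only repeated examples. In analogy with \cite{Fel20}, let
\[
\weight(P,[\tfrac1n,1]):=\sum_zP(z)\,\ind{P(z)\geq1/n}.
\]

\begin{lem}\label{lem:split}
For datasets of size $n$:
\begin{enumerate}
\item[(a)] the class of distributions supported on at most $N$ examples has a $(\sqrt N/n)$-splitter;
\item[(b)] the class of discrete distributions with $\weight(P,[\frac1n,1])\geq\theta$ has a $\big(12/(\theta\sqrt n)\big)$-splitter.
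\end{enumerate}
\end{lem}
\begin{proof}
Let $c_z$ be the number of occurrences of $z$ among the first $a$ examples. Sums range over the support of $P$.

(a) Let $Q(z)=c_z/a$. Then $\E[\chi^2(Q\|P)]=\sum_z(1-P(z))/a\leq2N/n$. The claim follows from Lemma~\ref{lem:insert} and Jensen's inequality.

(b) We may assume that $\theta\sqrt n\geq12$, since otherwise the claim is trivial. In particular, $n\geq144$. Let $R:=\sum_zc_z\ind{c_z\geq2}$ and $Q(z):=c_z\ind{c_z\geq2}/R$. If $R=0$, let $Q$ be the point mass on the first example. We have
\[
\E[R]=a\sum_zP(z)\left(1-(1-P(z))^{a-1}\right)\geq a\theta\left(1-e^{-(a-1)/n}\right)\geq\frac{a\theta}{3}.
\]
Let $R_i$ be the same count with the $i$-th example deleted. Then $R-R_i\in\{0,1,2\}$, so the Efron--Stein inequality with $F_i=R_i+1$ gives $\Var[R]\leq a$. By Chebyshev's inequality,
\[
\pr[R<a\theta/6]\leq\frac{36}{\theta^2a}\leq\frac{72}{\theta^2n}.
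\]
For $c\geq2$ we have $c^2\leq2c(c-1)$, and $\E[c_z(c_z-1)]\leq a^2P(z)^2$. Therefore
\[
\E\left[\chi^2(Q\|P)\,\ind{R\geq a\theta/6}\right]\leq\frac{36}{a^2\theta^2}\sum_z\frac{2\,\E[c_z(c_z-1)]}{P(z)}\leq\frac{72}{\theta^2}.
\]
By Lemma~\ref{lem:insert} and Jensen's inequality, the splitting error is at most $\frac{72}{\theta^2n}+\frac{6}{\theta\sqrt n}\leq\frac{12}{\theta\sqrt n}$.
\end{proof}

For $X=\{0,1\}^d$ and binary labels we have $2\Lambda+3=2(d+1)\ln2+3\leq6d$. Theorem~\ref{thm:main} therefore gives the following.

\begin{cor}\label{cor:tails}
Let $X=\{0,1\}^d$ and $|Y|=2$. There are black-box estimators whose mean squared error, for every learning algorithm, is at most
\begin{enumerate}
\item[(a)] $\big(6d\sqrt N/n\big)^{1/2}$ on every distribution supported on at most $N$ examples;
\item[(b)] $\big(72d/(\theta\sqrt n)\big)^{1/2}$ on every distribution with $\weight(P,[\frac1n,1])\geq\theta$.
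\end{enumerate}
\end{cor}
For example, the Zipf distribution, in which the $i$-th frequency is proportional to $1/i$, has $\theta=\Omega(1)$ whenever its support has size polynomial in $n$.

\subsection{Comparison with standard approaches to validation}
The following example defeats the usual estimates. Let $P$ be uniform on $N\gg n$ points, all labeled $0$. The algorithm memorizes the training labels, tosses one coin, and predicts the outcome of the coin on all other points. Its error is $0$ or nearly $1$ with equal probability. Its training error is always $0$. Every cross-validation score is independent of the coin and so has mean squared error close to $1/4$ or more. In contrast, Corollary~\ref{cor:tails} applies as soon as $n\gg d\sqrt N$. Cross-validation averages the errors of the retrained models, whereas we use those models to learn a map from models to errors and apply it to $h$.

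The Bayesian analysis in \cite{Fel20} computes the posterior mean of the error given the dataset. Our result implies that the actual error is close to this mean for every prior, including priors with arbitrary dependencies among labels and frequencies.

\begin{cor}\label{cor:bayes}
In the setting of Theorem~\ref{thm:main}, let $P$ be drawn from any prior on $\cP$. Then for every algorithm,
$\E\big[\Var[\err_P(h)\mid S,h]\big]\leq\sqrt{\eta\,(2\Lambda+3)}$.
\end{cor}
\begin{proof}
Among all randomized functions of $(S,h)$, the posterior mean has the smallest mean squared error.
\end{proof}

\section{General Mixture Models and Sample Sizes}\label{sec:mixtures}
Exact repetitions are rare in high-dimensional data. Feldman \cite{Fel20} models such data as a mixture of fixed subpopulations $M_1,\ldots,M_N$ with disjoint supports in an arbitrary domain $X$. We assume that the $M_i$ are known, and we allow label noise within a subpopulation. That is,
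\[
P=\sum_{i\in[N],\,y\in Y}\alpha(i,y)\cdot M_i\times\delta_y
\]
for an unknown distribution $\alpha$ over $[N]\times Y$. The algorithm may predict arbitrarily within each subpopulation.

\begin{thm}\label{thm:mixtures}
In the mixture model with $k$ labels there are black-box estimators whose mean squared error, for every algorithm, is at most $\sqrt{\eta\,(2\ln(Nk)+3)}$. Here one can take $\eta=\sqrt{Nk}/n$ in general, $\eta=\sqrt N/n$ if every subpopulation has a single label, and $\eta=12/(\theta\sqrt n)$ if $\weight(\alpha,[\frac1n,1])\geq\theta$.
\end{thm}
\begin{proof}
The components $M_i\times\delta_y$ have disjoint supports. Hence the KL and $\chi^2$ divergences between two mixtures are equal to those between their coefficients. Taking $\nu$ to be the uniform mixture gives $\Lambda=\ln(Nk)$. In Lemma~\ref{lem:insert}, let $Q$ be the mixture whose coefficients are computed from the observed pairs $(i,y)$ as in the proof of Lemma~\ref{lem:split}. The bounds in that proof are unchanged, and Theorem~\ref{thm:main} applies.
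\end{proof}
The splitter now performs a form of data augmentation: it inserts a new point from a subpopulation that was already observed.

\subsection{Examples}\label{sec:examples}
We list three further ways to satisfy the conditions of Theorem~\ref{thm:main}.

\paragraph{One known subpopulation:}
Suppose that $P\geq\rho\,Q$ for a single known distribution $Q$ over labeled examples, and that the rest of $P$ is arbitrary. Then $\chi^2(Q\|P)\leq1/\rho$, and Lemma~\ref{lem:insert} gives $\eta\leq1/\sqrt{2\rho n}$.

\paragraph{Random sample size:}
Suppose that the size of the dataset has a unimodal probability mass function $q$. The splitter simply removes the last example and returns it as $z$. On the empty dataset it returns anything. For every $P$, its output can be coupled to agree with a draw from $\cS_P\times P$ with probability
\[
\sum_{m\geq0}\min\{q(m),q(m+1)\}=1-\max_mq(m).
\]
Thus $\eta=\max_mq(m)$. This is $1/n$ for a size that is uniform in $[n]$, and at most $1/\sqrt n$ for a Poisson size with integer mean $n$. In the Poisson case the mean squared error is at most $(6d/\sqrt n)^{1/2}$ for \emph{all} distributions on $\{0,1\}^d\times\{0,1\}$.

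\paragraph{Known marginal:}
If the marginal distribution $D$ of the points is known, let $\nu$ be the product of $D$ and the uniform distribution on the $k$ labels. Then $\Lambda=\ln k$ for any domain. Together with a Poisson sample size, this gives mean squared error $O(n^{-1/4}\sqrt{\ln k})$ for every algorithm, with no dependence on the dimension.

\section{Lower Bounds}\label{sec:lower}
In this section the algorithms are deterministic, and the estimator may depend on the algorithm in any way.

\subsection{The number of samples}
A model that solves $j$ independent linear equations in $j$ unknowns fits them whether or not the data is really linear. The dataset then does not reveal whether the model has learned or has only memorized. This observation from \cite{GNSW24a} requires the number of distinct examples to be exactly $j$, and that number is random when examples repeat. We overcome this by spending one bit of each example on each of its likely values.

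\begin{lem}\label{lem:lower}
Let $\mu$ be a distribution on $[N]$ and let $r:=d-\lceil\log_2N\rceil\geq1$. Draw i.i.d.~indices from $\mu$, as many as the size of the dataset, and let $K$ be the number of distinct ones. Suppose that, with probability at least $3/4$, $K$ belongs to a fixed set of at most $s$ integers and the unobserved indices have total weight at least $1/4$.

Then there is an algorithm such that, for every estimator, some distribution $P$ on $\{0,1\}^d\times\{0,1\}$ with frequencies $\mu(1),\ldots,\mu(N)$ satisfies
\[
\pr\left[|\est-\err_P(h)|\geq\tfrac1{16}\right]\geq\frac{3}{64}\min\left\{1,\frac rs\right\}.
\]
\end{lem}
\begin{proof}
By averaging, there is a set $J$ of at most $r$ integers for which the following event has probability at least $\frac34\min\{1,r/s\}$: $K\in J$ and the unobserved weight is at least $1/4$.

For each $j\in J$ choose vectors $v_j(1),\ldots,v_j(N)\in\mathbb F_2^j$. Let $G$ be the event above, together with the requirement that the vectors $v_K(i)$ of the observed indices form a basis of $\mathbb F_2^K$. Uniformly random vectors form a basis with probability $\prod_{m=1}^K(1-2^{-m})>1/4$. Hence we can fix the vectors so that $\pr[G]\geq\frac{3}{16}\min\{1,r/s\}$. The event $G$ depends only on the indices.

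We next define a prior over $P$. Independently for each $j\in J$, toss a fair coin $\sigma_j$ and choose $b_j\colon[N]\to\mathbb F_2$ as follows. If $\sigma_j=1$, let $b_j(i)=\langle c_j,v_j(i)\rangle$ for a uniform $c_j\in\mathbb F_2^j$. If $\sigma_j=0$, let $b_j$ be a uniformly random function. Fix any labeling $f\colon[N]\to\mathbb F_2$. To draw an example from $P$, draw $i\sim\mu$ and output
\[
x=\big(i,(x_j)_{j\in J}\big),\qquad x_j=b_j(i)\oplus f(i),\qquad y=f(i).
\]
The point $x$ fits in $d$ bits, and the example reveals $b_j(i)=x_j\oplus y$.

On $G$, the algorithm finds the unique $c\in\mathbb F_2^K$ such that $\langle c,v_K(i)\rangle=b_K(i)$ for all observed $i$. It outputs $h(x)=x_K\oplus\langle c,v_K(i)\rangle$, which errs on index $i$ exactly when $b_K(i)\neq\langle c,v_K(i)\rangle$. Outside $G$ it outputs a constant predictor.

Condition on a dataset for which $G$ holds. Given the indices, the observed values of $b_K$ are uniform under either value of $\sigma_K$, and the other functions $b_j$ are independent of $(\sigma_K,b_K)$. So $\sigma_K$ is still a fair coin. If $\sigma_K=1$, then $c=c_K$ and $\err_P(h)=0$. If $\sigma_K=0$, then $h$ errs on each unobserved index independently with probability $1/2$. By symmetry, with probability at least $1/2$ its error is then at least half of the unobserved weight, and so at least $1/8$.

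An estimate $\est\geq1/16$ is therefore off by at least $1/16$ with conditional probability at least $1/2$. An estimate $\est<1/16$ is off by at least $1/16$ with conditional probability at least $1/4$. Thus the failure probability is at least $\pr[G]/4$ on average over the prior, and hence for some $P$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $X=\{0,1\}^d$ and $|Y|=2$. In each of the following settings there is an algorithm such that every estimator, on some distribution of the stated kind, is off by at least $1/16$ with probability at least $\frac1{220}\min\{1,\tau\}$.
\begin{enumerate}
\item[(a)] $P$ is uniform on $N$ examples, the size is $n\leq N/2$, $d\geq2\lceil\log_2N\rceil$, and $\tau=d\sqrt N/n$.
\item[(b)] $P$ is Zipf on $n^2$ examples, the size is $n\geq8$, $d\geq2\lceil\log_2n^2\rceil$, and $\tau=d/\sqrt n$.
\item[(c)] $P$ is uniform on $4n$ examples, the size is Poisson with mean $n\geq8$, $d\geq2\lceil\log_2n^2\rceil$, and $\tau=d/\sqrt n$.
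\end{enumerate}
\end{thm}
\begin{proof}
In each setting $r\geq d/2$. If $\Var[K]\leq\omega^2$, then with probability at least $3/4$ we have $|K-\E[K]|\leq2\omega$. This range contains at most $s=5\max\{1,\omega\}$ integers. Provided that the unobserved weight is at least $1/4$ in this range, Lemma~\ref{lem:lower} gives failure probability at least $\frac{3}{640}\min\{1,d/\omega\}$. It remains to find $\omega$ and to check the weight.

(a) Let $K_i$ be the number of distinct indices after deleting the $i$-th draw. Then $(K-K_i-1)^2$ is the indicator that this draw is repeated, which has probability at most $n/N$. By the Efron--Stein inequality we can take $\omega=n/\sqrt N$. The unobserved weight is at least $1/2$.

(b) The same argument gives $\omega=\sqrt n$. Any $n$ indices have total weight at most $(1+\ln n)/(2\ln n)\leq3/4$.

(c) Here $K$ is a sum of independent indicators, so $\Var[K]\leq\E[K]\leq n$ and we can take $\omega=\sqrt n$. In the stated range $K\leq3n$, so the unobserved weight is at least $1/4$.
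\end{proof}

We can now answer the question from the introduction.

\begin{cor}\label{cor:complexity}
Fix $\eps\in(0,1/16)$. Let $\delta\in(0,1/220)$, $N\geq2$ and $d\geq2\lceil\log_2N\rceil$. Let $n^*$ be the smallest number such that, for all $n\geq n^*$, every algorithm has an estimator that is $\eps$-accurate with probability $1-\delta$ on all distributions supported on at most $N$ examples in $\{0,1\}^d\times\{0,1\}$. Then
\[
\Omega\left(\min\left\{\frac{d\sqrt N}{\delta},\ N\right\}\right)\leq n^*\leq O\left(\min\left\{\frac{d\sqrt N}{\delta}\ln\frac1\delta,\ N+\ln\frac1\delta\right\}\right).
\]
In particular, $n^*=\Theta(\min\{d\sqrt N,N\})$ for fixed $\delta$.
\end{cor}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). The first upper bound follows from Theorem~\ref{thm:conf} and Lemma~\ref{lem:split}(a). For the second, use the training error. It differs from $\err_P(h)$ by at most the total variation distance between $P$ and the empirical distribution. This distance has mean at most $\frac12\sqrt{N/n}$. By McDiarmid's inequality, it exceeds its mean by $\eps/2$ with probability at most $e^{-n\eps^2/2}$.
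\end{proof}

The Zipf distribution in Theorem~\ref{thm:lower}(b) has $\weight(P,[\frac1n,1])\to1/2$. Hence, for every fixed $\theta<1/2$, the threshold $n=\Theta(d^2)$ in Corollary~\ref{cor:tails}(b) is tight. By part (c), so is the threshold $\Theta(d^2)$ for Poisson sample sizes. For comparison, over all distributions on $d$-bit examples, Corollary~\ref{cor:complexity} shows that a fixed sample size has to be $2^{\Omega(d)}$.

\subsection{The rate}
The square root in Theorem~\ref{thm:main} is also necessary. To show this we use an independent prior in the style of \cite{Fel20}, with features in place of subpopulations. At every sample size, with constant probability, the dataset leaves it ambiguous whether some feature is useful. The algorithm predicts with that feature. The proof is in Appendix~\ref{app:rate}.

\begin{thm}\label{thm:rate}
There is a constant $c>0$ such that, for all $1\leq\Lambda\leq n$, there are a class $\cP$ of radius $\Lambda$ and an algorithm with the following property. For every distribution of the sample size on $[n]$, every estimator has mean squared error at least $c\sqrt{\Lambda/n}$ on some $P\in\cP$.
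\end{thm}

When the size is uniform in $[n]$, Sec.~\ref{sec:examples} gives $\eta=1/n$. Theorems~\ref{thm:main} and~\ref{thm:rate} then match, and the worst-case mean squared error is $\Theta(\sqrt{\eta\Lambda})$.

\section{Discussion}
An unstable algorithm can hide its error only by exploiting precise knowledge of how much data it was given. Repeated examples make that amount uncertain. Once the uncertainty exceeds the information in a single example, the error of every algorithm can be estimated. Long-tailed data, on which memorization makes the training error uninformative, thus also supplies the means to do without the training error.

Several questions remain. For distributions supported on $N$ examples and $d\sqrt N\leq n\leq N/2$, we have located the threshold but not the rate: the optimal mean squared error lies between $\Omega(d\sqrt N/n)$ and $O((d\sqrt N/n)^{1/2})$. Our estimator uses few training runs, but it integrates over the domain, which in general takes time exponential in $d$. Finally, for a fixed sample size our results on continuous data require at least one subpopulation that can be sampled. It would be interesting to know whether practical data augmentation is accurate enough to play this role.

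\appendix

\section{Proof of Lemma~\ref{lem:update}}\label{app:update}
We identify densities with distributions, and all integrals are with respect to $\nu$. We have $\Phi(u)=\KL(p\|w)\geq0$. Since $w\geq1/2$, convexity of the KL divergence gives
\[
\Phi(u)\leq\int p\ln p+\ln2\leq\tfrac12\KL(P\|\nu)+\ln2\leq B.
\]
By Hoeffding's lemma, $\ln\int we^{g\ell_h}\leq g\int w\ell_h+g^2/8$. Also $p-w=(dP/d\nu-u)/2$. Therefore
\[
\KL(p\|w')-\KL(p\|w)=-g\int p\,\ell_h+\ln\int we^{g\ell_h}\leq-\frac g2\big(\err_P(h)-\err_u(h)\big)+\frac{g^2}{8}.
\]
It remains to show that passing from $w'$ to $w''$ does not increase the divergence. The function $\ln(w''/(cw'))$ is non-negative, and it is nonzero only where $w''=1/2\leq p$. Hence
\[
\KL(p\|w')-\KL(p\|w'')=\ln c+\int p\,\ln\frac{w''}{cw'}\geq\ln c+\int w''\ln\frac{w''}{cw'}=\KL(w''\|w')\geq0 .
\]
Since $\Phi(\upd(u,h,g))=\KL(p\|w'')$, the lemma follows. \qed

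\section{Proof of Lemma~\ref{lem:insert}}\label{app:insert}
The first $a$ examples are unchanged, so we condition on them. This fixes $Q$. We may assume that $\chi^2(Q\|P)$ is finite, since otherwise we bound the conditional distance by $1$. After the insertion there are $b:=n-a+1\geq n/2$ remaining examples. Their joint density with respect to $P^b$ is $\frac1b\sum_{i\in[b]}\frac{dQ}{dP}(z_i)$. Under $P^b$, this is an average of $b$ independent variables with mean $1$ and variance $\chi^2(Q\|P)$. The conditional total variation distance is therefore
\[
\frac12\,\E_{P^b}\left|\frac1b\sum_{i\in[b]}\frac{dQ}{dP}(z_i)-1\right|\leq\frac12\sqrt{\frac{\chi^2(Q\|P)}{b}}\leq\sqrt{\frac{\chi^2(Q\|P)}{2n}} .
\]
It is also at most $1$. Averaging over the first $a$ examples completes the proof. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Let $\beta>0$ satisfy $\beta^2=\frac1{500}\sqrt{\Lambda/n}$, and let $J:=\lceil n\beta^2\rceil$.

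\paragraph{The prior:}
The features are divided into groups $j=0,\ldots,J$. Let $\rho_j:=1/(1+e^j)$. Group $j$ has $\lceil1/\rho_j\rceil$ features, and each of them is independently declared \emph{useful} with probability $\rho_j$. Given these choices, $P$ is defined as follows. The label $y$ is uniform in $\{\pm1\}$. The products $x_fy\in\{\pm1\}$, over all features $f$, are independent of each other and of $y$. The mean of $x_fy$ is $\beta$ if $f$ is useful and $0$ otherwise.

Let $\cP$ consist of those $P$ that have at most $200(J+1)$ useful features, and let $\nu$ be uniform. Each useful feature contributes at most $\beta^2$ to $\KL(P\|\nu)$. So for $P\in\cP$,
\[
\KL(P\|\nu)\leq200\,(n\beta^2+2)\,\beta^2=0.0008\,\Lambda+0.8\sqrt{\Lambda/n}\leq\Lambda .
\]
The expected number of useful features in a group is at most $3/2$. By Markov's inequality, $\pr[P\notin\cP]\leq3/400<1/108$.

\paragraph{The algorithm:}
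For a feature $f$ let $\lambda_f:=\sum_{(x,y)\in S}\ln(1+\beta x_fy)$. Call a feature $f$ in group $j$ \emph{ambiguous} if $|\lambda_f-j|\leq1$. The algorithm outputs $h(x)=x_f$ for the first ambiguous feature, and a constant predictor if there is none. Its error is $(1-\beta)/2$ if it chose a useful feature and $1/2$ otherwise.

\paragraph{An ambiguous feature often exists:}
Condition on the sample size being $m\leq n$. For a useful feature, $\E[e^{-\lambda_f}]=1$ and $\E[e^{\lambda_f}]=(1+\beta^2)^m\leq e^J$. By Markov's inequality,
\[
\pr\big[-1\leq\lambda_f\leq J+1\big]\geq1-2/e>1/4 .
\]
The distribution of $\lambda_f$ for a useful feature does not depend on its group. So if $q_j$ is the probability that a useful feature has $|\lambda_f-j|\leq1$, then $\sum_{j=0}^Jq_j\geq1/4$.

Group $j$ contains a useful feature with probability at least $1-1/e>1/2$. It therefore contains an ambiguous feature with probability at least $q_j/2$. The groups are independent, so some feature is ambiguous with probability at least $1-e^{-1/8}>1/9$.

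\paragraph{The error of the estimator:}
The posterior is a product over the features. The posterior odds that a feature $f$ in group $j$ is useful are $e^{\lambda_f-j}$. For an ambiguous feature these odds lie in $[1/e,e]$. Thus, whenever the algorithm finds one,
\[
\Var[\err_P(h)\mid S]\geq\frac{\beta^2}{4}\cdot\frac{e}{(1+e)^2}\geq\frac{\beta^2}{4}\cdot\frac16 .
\]
On average over the prior, every estimator therefore has mean squared error at least $\frac{\beta^2}{4}\cdot\frac1{54}$.

We may assume that $\est\in[(1-\beta)/2,1/2]$, since clipping to this interval never increases the error of the estimate. Then the distributions outside $\cP$ contribute at most $\frac{\beta^2}{4}\cdot\frac1{108}$ to the average. Hence on some $P\in\cP$ the mean squared error is at least $\beta^2/432=\Omega(\sqrt{\Lambda/n})$. \qed

\end{document}
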